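# The critical horizon of irreducible risk-sensitive continuous-time Markov decision processes with generic holding rates

Claude

*Autonomous unpublished manuscript*

**Abstract** The finite-horizon risk-sensitive criterion of a continuous-time Markov decision process is known to be finite when the cost rates are dominated by a suitable multiple of the logarithm of a Lyapunov function. We ask whether this condition is necessary, keeping the jump probabilities fixed and letting the holding rates vary. For Borel models satisfying local boundedness, compactness-continuity and a Harnack-type irreducibility condition, we identify a critical horizon. Below it, the criterion is bounded over all history-dependent policies for every choice of locally bounded rates. Above it, this fails for Baire-generic rates. Thus, for generic rates, boundedness at one horizon forces the logarithmic condition at every shorter one. The critical horizon is given by the decay rate of an overflow probability, and for bounded jumps we also settle the critical case. Parallel results hold for the optimal value if the action changes the cost by a bounded amount or does not affect the jump probabilities. Finally, for the Gaussian cash flow model with logarithmic costs, we compute the critical horizon under an upper bound on the rates.

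**Keywords** Continuous-time Markov decision process · Finite horizon risk-sensitive criterion · Converse Lyapunov theorem · Unbounded rates · Baire category

## 1 Introduction

The finite-horizon risk-sensitive criterion of a continuous-time Markov decision process (CTMDP) is the expectation of $\exp(\delta\int_0^Tc\,dt)$, where $c$ is the cost rate and $\delta>0$. Ghosh and Saha (2014) and Wei (2016) treat bounded cost rates. With unbounded cost rates, the first difficulty is that the criterion may be infinite. Guo and Zhang (2020) obtain the optimality equation for nonnegative costs on the set where the value is finite, and this leaves the task of deciding finiteness.

A test on the primitive data is given by Guo and Zhang (2019) for Borel spaces and by Guo et al. (2019) for denumerable ones. It asks for a function $V\ge1$ and constants $\rho,\beta\ge0$, $M\ge1$ such that, for all states and actions,
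$$\int_SV(y)q(dy|x,a)\le\rho V(x)+\beta,\qquad e^{\delta Tc(x,a)}\le MV(x).\tag{1.1}$$
Both papers impose stronger bounds for the sake of their Dynkin formulas, but (1.1) is what their finiteness argument needs. A logarithmic growth condition also appears in the discounted theory of Guo and Liao (2019).

Condition (1.1) looks wasteful. It comes from Jensen's inequality in time, which charges each state as if the process stayed there for the whole horizon. We ask whether it is nevertheless *necessary*. Converse Lyapunov theorems exist for recurrence (Mertens et al. 1978) and for non-explosion (Spieksma 2015; Zhang 2018), but we know of none for this criterion. The cash flow example of Guo and Zhang (2019) suggests how to pose the question: there the jump law is fixed, while the holding rates are subject only to an upper bound. Accordingly, we multiply the transition rates by a state-dependent factor, called a *clock*, and let the clock vary.

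Our general results assume local boundedness, compactness-continuity and a Harnack-type irreducibility condition (Assumption 3.1). Costs may be unbounded in both directions, and policies may depend on histories.

First, we show that the supremum of the criterion over all policies has a critical horizon. Below it, this supremum is finite for every clock. Above it, it is infinite for a dense $G_\delta$ set of clocks. For these clocks, finiteness at $T$ implies (1.1) at every shorter horizon, with no loss in the exponent; see Theorem 4.1 and Corollary 4.1.

Second, we prove the same dichotomy for the optimal value, provided that the action changes the cost by a bounded amount or does not affect the jump probabilities. For each subcritical horizon, one stationary policy has finite cost for all clocks.

Third, we express these horizons through overflow probabilities of the embedded chain. When the jumps are bounded, we obtain a necessary and sufficient condition at every horizon, including the critical one; see Theorems 4.1 and 4.2.

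Finally, we treat the cash flow model with Gaussian jumps of variance $\sigma^2$, costs $\delta c=\kappa\ln|x|+O(1)$ at infinity, and rates below a continuous envelope asymptotic to $2\gamma\sigma^{-2}x^2\ln|x|$. The critical horizon over these rates is
$$T(\kappa,\gamma):=\frac1\kappa+\int_1^\infty\frac{dp}{\kappa+\gamma p(p-1)};\tag{1.2}$$
see Theorem 5.1.

The main idea is that a clock which is slow on one set and fast elsewhere imitates a stopping rule. The Lyapunov function then arises as the value of an optimal stopping problem or of a gambler-and-stopper game (Maitra and Sudderth 1996). The passage from large values to infinite ones follows the Banach–Steinhaus category argument.

Section 2 formulates the problem and Section 3 collects the tools. Section 4 proves the general results, and Section 5 contains the examples.

## 2 The optimal control problems

**Notation** We write $I_E$ for the indicator of $E$ and $u^+:=\max\{u,0\}$. Measurability means Borel measurability.

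The model is $\{S,A,(A(x),x\in S),c(x,a),q(dy|x,a)\}$. Here $S$ and $A$ are Borel spaces, $K:=\{(x,a):a\in A(x)\}$ is Borel, $c$ is measurable on $K$ and bounded in $a$ for each $x$, and $q$ is a measurable, conservative and stable kernel of transition rates. Put
$$\tilde q(D|x,a):=q(D\setminus\{x\}|x,a),\qquad q(x,a):=\tilde q(S|x,a),\qquad q^*(x):=\sup_{a\in A(x)}q(x,a).$$
For measurable $w\ge0$, let $\tilde qw(x,a):=\int w(y)\tilde q(dy|x,a)$. Whenever they make sense, let
$$P_aw(x):=\frac{\tilde qw(x,a)}{q(x,a)},\qquad Q_aw(x):=\tilde qw(x,a)-q(x,a)w(x).$$
A probability measure in place of $a$ in $c$, $q$ or $\tilde q$ indicates integration over actions.

Fix Borel sets $S_1\subset S_2\subset\cdots$ with union $S$, and put $F:=S_1$.

**Definition 2.1** A *clock* is a measurable $\lambda:S\to(0,\infty)$ such that $\ln\lambda$ is bounded on each $S_n$. The set $\Lambda$ of clocks carries the topology of uniform convergence of $\ln\lambda$ on each $S_n$. A property is *generic* if it holds on a dense $G_\delta$ set.

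The space $\Lambda$ is completely metrizable. Every neighborhood of $\lambda_0$ contains, for some $n$, all clocks that agree with $\lambda_0$ on $S_n$.

A policy $\pi$ is a sequence of measurable kernels $\pi_n(da|x_0,\theta_1,\ldots,\theta_n,x_n,s)$ concentrated on $A(x_n)$. The $\theta_i$ are the past sojourn times, and $s$ is the time since the last jump. The set of policies is $\Pi$. A stationary policy is a measurable selector $f(x)\in A(x)$.

Let $\mathbb E_x^{\lambda,\pi}$ refer to the process $\{x_t\}$ with rates $\lambda(x)q(dy|x,a)$, constructed as in Guo and Zhang (2019, Section 2). Its jump times are $T_n\uparrow T_\infty$ and its successive states are $X_n$. For a horizon of length $T$, define
$$J_\lambda(\pi,T,x):=\mathbb E_x^{\lambda,\pi}\exp\Big(\delta\int_0^{T\wedge T_\infty}\!\!\int_Ac(x_t,a)\pi(da|\omega,t)\,dt\Big),$$
with $\infty-\infty:=\infty$. Let $J^+_\lambda\ge J_\lambda$ be the same quantity with $c^+$ in place of $c$. Our lower bounds use only paths with finitely many jumps, so they do not rely on explosion.

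Write $\mu_s:=\pi_0(\cdot|x,s)$ and $\mathcal E_s:=\exp\int_0^s[\delta c(x,\mu_v)-\lambda(x)q(x,\mu_v)]dv$. Conditioning on the first jump gives
$$J_\lambda(\pi,T,x)=\mathcal E_T+\int_0^T\mathcal E_s\lambda(x)\int_SJ_\lambda(\pi^{s,y},T-s,y)\,\tilde q(dy|x,\mu_s)\,ds,\tag{2.1}$$
where $\pi^{s,y}$ is the continuation of $\pi$ after a jump to $y$ at time $s$.

We study two problems together. In the *upper problem*, "ext" means supremum. In the *lower problem*, it means infimum. Put
$$\hat J_\lambda(T,x):=\operatorname*{ext}_{\pi\in\Pi}J_\lambda(\pi,T,x),\qquad\hat c(x):=\operatorname*{ext}_{a\in A(x)}c(x,a).$$
Condition (1.1) concerns the upper problem, while the lower problem concerns the optimal value.

**Definition 2.2** A *certificate for* $t\ge0$ is a pair $(V,b)$, with $V:S\to[1,\infty)$ measurable and $b<\infty$, such that
$$e^{\delta t\hat c}\le V\ \text{ on }S,\qquad\operatorname*{ext}_aQ_aV\le bI_F\ \text{ on }S,\qquad V\le b\ \text{ on }F.$$
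Let $\hat b(t)\in[1,\infty]$ be the infimum of such $b$. The *critical horizon* is
$$\hat T:=\sup\{t\ge0:\hat b(t)<\infty\}.$$
It is denoted by $T_{\rm all}$ in the upper problem and by $T_{\rm opt}$ in the lower one. A horizon $T>0$ is *tempered* if $\hat b(T-s)=O(s^{-k})$ as $s\downarrow0$ for some integer $k\ge0$.

These notions do not involve the clock. Since $\hat b$ is nondecreasing, every $T\in(0,\hat T)$ is tempered and no $T>\hat T$ is.

## 3 Preliminaries

The first two lemmas hold for arbitrary conservative and stable rates. Let $A'(x)\subset A(x)$ be nonempty, and let $\Pi'$ consist of the policies that use only actions from these sets.

Fix a measurable $\zeta:S\to\mathbb R$. A measurable $\varphi:[0,T]\times S\to[0,\infty)$, continuously differentiable in $t$, is a *$\zeta$-supersolution* if
$$\partial_t\varphi\ge\zeta\varphi+\lambda Q_a\varphi\quad\text{for all }t,\ x\text{ and }a\in A'(x).$$
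It is a *$\zeta$-subsolution* if the reverse inequality holds. Put
$$\mathcal S_t^\pi w(x):=\mathbb E_x^{\lambda,\pi}\big[e^{\int_0^t\zeta(x_s)ds}w(x_t);\ t<T_\infty\big].$$

**Lemma 3.1** *Let $\varphi$ be a $\zeta$-supersolution and $t\le T$.*

*(a) For every $\pi\in\Pi'$, $\mathcal S_t^\pi\varphi(0,\cdot)\le\varphi(t,\cdot)$.*

*(b) Suppose that there is a single action, and put $\varphi^0(s,x):=e^{s(\zeta-\lambda q^*)(x)}\varphi(0,x)$. Let $\psi$ be a $\zeta$-subsolution such that, for each $\varepsilon>0$, $\psi\le\varepsilon\varphi+C_\varepsilon\varphi^0$ for some constant $C_\varepsilon$. Then $\psi(t,\cdot)\le\mathcal S_t\psi(0,\cdot)$.*

*Proof* (a) Define $\mathcal E_s$ as in (2.1), with $\zeta$ in place of $\delta c$. Integrating the derivative of $s\mapsto\mathcal E_s\varphi(t-s,x)$ gives
$$\varphi(t,x)\ge\mathcal E_t\varphi(0,x)+\int_0^t\mathcal E_s\lambda(x)\int_S\varphi(t-s,y)\tilde q(dy|x,\mu_s)\,ds.\tag{3.1}$$
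By conditioning on the first jump and induction on $n$, the claimed bound holds for the expectation restricted to $\{t<T_n\}$. Let $n\to\infty$.

(b) Write (3.1) as $\varphi\ge\varphi^0+\mathcal K\varphi$, where $\mathcal K$ is positive and linear. In the same way, $\psi\le\psi^0+\mathcal K\psi$. The series $\sum_n\mathcal K^n\varphi^0$ is bounded by $\varphi$, so its terms tend to zero. Since also $\mathcal K^n\varphi\le\varphi$, we obtain $\mathcal K^n\psi\to0$. Hence $\psi\le\sum_n\mathcal K^n\psi^0$. This series is the expansion of $\mathcal S_t\psi(0,\cdot)$ by the number of jumps. □

The next lemma is the Jensen argument of Guo and Zhang (2019, Lemma 3.1) and Guo et al. (2019, Lemma 3.1).

**Lemma 3.2** *Let $V\ge1$ be finite and measurable, $M\ge1$, $\rho,\beta\ge0$ and $t>0$. Suppose that $\lambda Q_aV\le\rho V+\beta$ and $e^{\delta tc(x,a)}\le MV(x)$ for all $x$ and $a\in A'(x)$. Then*
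$$J_\lambda^+(\pi,u,x)\le1+Me^{\rho t}(V(x)+\beta t)\qquad\text{for }u\le t,\ \pi\in\Pi'.$$

*Proof* By Jensen's inequality for $ds/t$ on $[0,t]$, the left side is at most
$$1+\frac Mt\int_0^t\mathbb E_x^{\lambda,\pi}[V(x_s);\ s<T_\infty]\,ds.$$
Apply Lemma 3.1(a) to the $0$-supersolution $e^{\rho s}(V+\beta s)$. □

We now state the standing conditions for the general theory.

**Assumption 3.1**

(i) $q(x,a)>0$ on $K$, and $|c(x,a)|$, $q(x,a)$ and $1/q(x,a)$ are bounded on $\{(x,a)\in K:x\in S_n\}$ for each $n$. Moreover, $\tilde q(F|x,a)>0$ for some $(x,a)\in K$.

(ii) For each $x$, the set $A(x)$ is compact, and $c(x,\cdot)$ and $\tilde qw(x,\cdot)$ are continuous for every bounded measurable $w\ge0$.

(iii) There is a measurable nonnegative kernel $r$, with $r(\cdot|x)\le\tilde q(\cdot|x,a)$ on $K$, that has the following property. Put $r_m(\cdot|x):=I_{S_m}(x)r(\cdot|x)$, with iterates $r_m^j$. For each $n$ there are $m\ge n$, $k\ge1$ and $C_0<\infty$ such that
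$$\tilde q(\cdot|x,a)\le C_0\sum_{j=1}^kr_m^j(\cdot|z)\qquad\text{for all }x,z\in S_n,\ a\in A(x).\tag{3.2}$$

*Remark 3.1* The last part of (i) is arranged by discarding the first few sets $S_n$. Condition (iii) is a form of irreducibility. It holds if the $S_n$ are finite, each state has finitely many possible successors, and $\min_a\tilde q(y|x,a)$ is an irreducible matrix. Under (i), it also holds with $k=2$ for Gaussian jumps $N(x,\sigma^2)$ and $S_n=[-n,n]$, because a comparison of densities gives
$$N(x,\sigma^2)\le C_\sigma\int_{x-1}^{x+1}N(y,\sigma^2)\,dy.\tag{3.3}$$

We use the following selection theorem (Brown and Purves 1973, Corollary 1). If the $A(x)$ are compact and $u:K\to(-\infty,\infty]$ is measurable and lower semicontinuous in $a$, then $\min_au(x,a)$ is attained by a measurable selector. Under (ii), $\tilde qw(x,\cdot)$ is lower semicontinuous for every measurable $w\ge0$.

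**Lemma 3.3** *Under Assumption 3.1, the following hold for each $n$.*

*(a) There is a constant $C_n$ with this property: if $V:S\to[0,\infty]$ is measurable, $V\le b$ on $F$, and $rV\le q^*V+b$ on $S$, then $\tilde qV(x,a)\le C_nb$ for $x\in S_n$, $a\in A(x)$.*

*(b) There is a bounded measurable $\chi\ge0$ with $Q_a\chi\le-I_{S_n}$ on $F^c$ for all actions.*

*Proof* (a) Take $m,k$ from (3.2), and let $\Theta:=\sup_{S_m}q^*$. Then $r_m(V+b)\le(\Theta+1)(V+b)$. Hence $r_m^jV(z)\le2b(\Theta+1)^j$ for $z\in F$, and (3.2) applies.

(b) Enlarge $n$ so that $S_n$ contains a state $x$ with $\tilde q(F|x,a)>0$ for some $a$. By (3.2), $\sum_{j\le k}r_m^j(F|z)$ is bounded away from zero on $S_n$. Also $P_a\ge r_m/\Theta$. Thus, under any control, the embedded chain started in $S_n$ enters $F$ within $k$ steps with probability at least some $\varepsilon>0$. The expected number of its visits to $S_n$ before entering $F$ is therefore at most $k/\varepsilon$, from any initial state.

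Put $\chi_0:=0$ and $\chi_{i+1}:=I_{F^c}(I_{S_n}+\max_aP_a\chi_i)$. Then $\chi_i$ is the expected number of such visits during the first $i$ steps under maximizing selectors. So $\chi_i\uparrow\chi_\infty\le k/\varepsilon$, and $Q_a\chi_\infty\le-q(x,a)I_{S_n}$ on $F^c$. A multiple of $\chi_\infty$ has the required property. □

## 4 The critical horizon

We proceed in three steps: we prove finiteness for all clocks, construct clocks with large cost, and apply Baire's theorem. The first step uses two further conditions.

**Assumption 4.1** (for the lower problem only) Either $\sup_x[\max_ac(x,a)-\min_ac(x,a)]<\infty$, or the jump law $P_a$ does not depend on $a$.

**Assumption 4.2** (bounded jumps) For each $n$ there is $m$ such that $\tilde q(S_m^c|x,a)=0$ for all $x\in S_n$, $a\in A(x)$.

**Proposition 4.1** *Let Assumption 3.1 hold, together with Assumption 4.1 in the lower problem. Suppose that either*

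*(a) $\hat b(T)<\infty$, or*

*(b) $T$ is tempered and Assumption 4.2 holds.*

*Then $\hat J_\lambda(T,x)<\infty$ for all $\lambda\in\Lambda$ and $x\in S$. In the lower problem, one policy has finite cost for all $\lambda$ and $x$, and in case (a) it can be taken stationary.*

*Proof* Let $(V,b)$ be a certificate for $t\in(0,T]$. In the lower problem, there are a stationary $f$ and a constant $M\ge1$, the latter depending only on the model and $T$, such that
$$Q_{f(x)}V(x)\le MbI_F(x),\qquad e^{\delta tc(x,f(x))}\le MV(x).\tag{4.1}$$
Under the first alternative of Assumption 4.1, let $f$ minimize $Q_aV$. Under the second, let $f$ minimize $c$, and use $Q_aV=q(x,a)(PV-V)$ with Assumption 3.1(i).

Lemma 3.2 now gives
$$J_\lambda^+(\pi,u,y)\le C_\lambda(V(y)+b)\qquad(u\le t),\tag{4.2}$$
for all $\pi$ in the upper problem and for $\pi=f$ in the lower one. The constant $C_\lambda$ does not depend on $t$, $V$ or $b$. This proves case (a).

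For (b), let $s_j:=2^{-j}T$. For $j\ge1$, choose certificates $(V_j,b_j)$ for $T-s_j$ with $b_j\le Cs_j^{-k}$. In the lower problem, let $f_j$ be the corresponding selectors. Use a fixed stationary policy until $T_{k+1}$, and switch to $f_j$ if $T_{k+1}\in(s_j,s_{j-1}]$. In the upper problem, take any policy.

Fix $\lambda$ and $x$. By Assumption 4.2, the states $X_0,\ldots,X_k$ lie almost surely in a fixed $S_n$. Each of the first $k$ sojourn times is therefore at most $v$ with conditional probability $O(v)$. A certificate satisfies $rV_j\le q^*V_j+b_j$, so Lemma 3.3(a) gives $\tilde qV_j\le C_nb_j$ on $S_n$. Consequently
$$\mathbb E_x^{\lambda,\pi}\big[V_j(X_{k+1})+b_j;\ T_{k+1}\le v\big]\le C'v^{k+1}b_j,$$
with $C'$ independent of $j$, $v$ and $\pi$. On $\{T_{k+1}\in(s_j,s_{j-1}]\}$, the remaining time is at most $T-s_j$. Conditioning at $T_{k+1}$ and using (4.2), we obtain
$$J_\lambda^+(\pi,T,x)\le e^{\delta T\sup_{S_n}|c|}\Big(1+C_\lambda C'C\sum_{j\ge1}s_{j-1}^{k+1}s_j^{-k}\Big)<\infty.\qquad\square$$

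The next proposition is the core of the converse. It makes the cost large without changing the clock on a prescribed set $S_n$.

**Proposition 4.2** *Let Assumption 3.1 hold, and fix $T>0$, $n\ge1$ and $\lambda_0\in\Lambda$. There are constants $k$ and $C$ with the following property. If $s\in(0,T)$ and $N>0$ satisfy*
$$\hat b(T-s)>C(1+s^{-k}N),\tag{4.3}$$
*then there is an open set $O\subset\Lambda$, containing a clock equal to $\lambda_0$ on $S_n$, such that*
$$e^u\hat J_\lambda(u,z)\ge N\qquad\text{for all }\lambda\in O,\ u\ge T,\ z\in S_n.$$

*Proof* Take $m,k,C_0$ from (3.2). Put $t:=T-s$ and $g:=e^{\delta t\hat c}I_{\{\hat c\ge0\}}$.

*Step 1: a stopping problem yields a certificate.* For $l>n$, put $\beta_l:=1-1/l$. By contraction, the equation
$$W_l=I_{S_l\setminus S_n}\max\{g,\ \beta_l\operatorname*{ext}_aP_aW_l\}$$
has a unique bounded, nonnegative, measurable solution. These solutions increase with $l$ to a function $U$, which vanishes on $S_n$ and satisfies
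$$U=\max\{g,\ \operatorname*{ext}_aP_aU\}\quad\text{on }S_n^c.\tag{4.4}$$
In the lower problem, this uses the fact that the minima of an increasing sequence of continuous functions on a compact set converge to the minimum of the limit.

Let $H:=\sup_{x\in S_n,\,a}\tilde qU(x,a)$. We claim that
$$\hat b(t)\le C_1(1+H),\tag{4.5}$$
where $C_1$ depends only on $n$ and $T$. We may assume $H<\infty$. Then $rU\le H$ on $S_n$, and $rU\le q^*U$ on $S_n^c$ by (4.4). Lemma 3.3(a) and (4.4) show that $U$ is finite everywhere.

Take $\chi$ from Lemma 3.3(b), and set
$$V:=U+H\chi+e^{\delta T\sup_{S_n}|c|}.$$
Then $V\ge\max\{1,e^{\delta t\hat c}\}$. On $S_n^c$, (4.4) gives $\operatorname*{ext}_aQ_aV\le0$. On $S_n\setminus F$, we have $Q_aV\le H-H=0$. On $F$, both $V$ and $Q_aV$ are at most $C_1(1+H)$. This proves (4.5).

*Step 2: a clock imitates the stopping rule.* Fix $l$, and split $S_l\setminus S_n$ into
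$$B:=\{W_l=g>0\},\qquad D:=(S_l\setminus S_n)\setminus B.$$
In the lower problem, let $A'(x):=A(x)$. In the upper problem, let $A'(x):=\{f(x)\}$, where the selector $f$ maximizes $c(x,\cdot)$ on $B$ and $P_aW_l(x)$ on $D$. In both cases $W_l$ is the fixed point of the contraction
$$\Gamma w:=gI_B+\beta_lI_D\min_{a\in A'}P_aw.$$
Thus $w_i:=\Gamma^i(gI_B)$ converges uniformly to $W_l$. Define
$$G_\lambda(u,x):=e^u\inf_{\pi\in\Pi'}J_\lambda(\pi,u,x)\le e^u\hat J_\lambda(u,x).$$

Suppose that $w\ge0$ is measurable and $G_\lambda(u,\cdot)\ge w$ for all $u\ge u_0$. In (2.1), keep only the jumps before time $h$. For $a\in A'(x)$, the number $\tilde qw(x,a)$ is at least $q(x,a)\min_{a'\in A'(x)}P_{a'}w(x)$, and also at least $rw(x)$. Hence, for $u\ge u_0+h$,
$$G_\lambda(u,x)\ge e^{-\delta h\max_a|c(x,a)|}\big(1-e^{-h\lambda(x)\min_aq(x,a)}\big)\min_{a\in A'(x)}P_aw(x),\tag{4.6}$$
$$G_\lambda(u,x)\ge e^{-\delta h\max_a|c(x,a)|}\,\frac{1-e^{-h\lambda(x)q^*(x)}}{q^*(x)}\,rw(x).\tag{4.7}$$

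Take any $i$ so large that $h:=s/(2i)$ satisfies $e^{-\delta h\sup_{S_l}|c|}>\beta_l$. Then take $L\ge1$ so large that the factor in (4.6) is at least $\beta_l$ whenever $x\in S_l$ and $\lambda(x)\ge L$. Fix a positive $\eta$, depending only on $n$ and $\lambda_0$, that is smaller than each of $1$, $\inf_{S_m}\lambda_0$ and $\inf_{S_m}1/(2q^*)$. The set
$$O:=\Big\{\lambda\in\Lambda:\ \sup_B\lambda q^*<1,\ \ \inf_D\lambda>L,\ \ \inf_{S_m}\lambda>\eta\Big\}$$
is open. It contains the clock that equals $1/(2q^*)$ on $B$, $2L$ on $D$, and $\lambda_0$ elsewhere.

Let $\lambda\in O$. For $x\in B$ and $a\in A'(x)$, we have $c(x,a)\ge\hat c(x)\ge0$. The no-jump term of (2.1) therefore gives $G_\lambda(u,\cdot)\ge gI_B$ for $u\ge t$. Applying (4.6) on $D$ a total of $i$ times, we get
$$G_\lambda(u,\cdot)\ge w_i\qquad\text{for }u\ge t+ih=T-s/2.$$

*Step 3: leaving $S_n$ costs only a power of $s$.* Apply (4.7) with $h=s/(2k)$. Since $\lambda>\eta$ on $S_m$, its factor is at least $\varepsilon s$ there, where $\varepsilon\in(0,1/T]$ depends only on $n$, $\lambda_0$ and $T$. Therefore
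$$G_\lambda(u,\cdot)\ge(\varepsilon s)^kr_m^jw_i\qquad\text{for }u\ge T,\ 1\le j\le k.$$
Averaging over $j$ and using (3.2) gives
$$G_\lambda(u,z)\ge\frac{(\varepsilon s)^k}{kC_0}\sup_{x\in S_n,\,a}\tilde qw_i(x,a)\qquad(u\ge T,\ z\in S_n).$$
As $i\to\infty$ and then $l\to\infty$, the supremum tends to $H$. Put $C:=C_1\max\{1,kC_0\varepsilon^{-k}\}$. Then (4.3) and (4.5) imply $H>kC_0(\varepsilon s)^{-k}N$. Choosing $l$ and then $i$ large completes the proof. □

We can now prove the main result.

**Theorem 4.1** *Let Assumption 3.1 hold. For (b) and (c) in the lower problem, let Assumption 4.1 hold as well.*

*(a) If $T$ is not tempered, then for generic $\lambda$ we have $\hat J_\lambda(u,x)=\infty$ for all $u\ge T$ and $x\in S$.*

*(b) For every clock, $\hat J_\lambda(T,x)<\infty$ for all $T<\hat T$ and $x\in S$. For a generic clock, $\hat J_\lambda(T,x)=\infty$ for all $T>\hat T$ and $x\in S$.*

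*(c) Under Assumption 4.2, the following are equivalent for each $T>0$:*

*(c₁) $\hat J_\lambda(T,x)<\infty$ for all clocks and all states;*

*(c₂) the clocks for which $\hat J_\lambda(T,\cdot)$ is finite somewhere form a nonmeager set;*

*(c₃) $T$ is tempered.*

*Proof* (a) For integers $N\ge1$, let $\Lambda_N$ be the set of clocks such that $e^u\hat J_\lambda(u,z)\ge N$ for all $u\ge T$ and $z\in S_N$. Take any $\lambda_0\in\Lambda$ and $n\ge N$. Since $T$ is not tempered, some $s$ satisfies (4.3). By Proposition 4.2, the interior of $\Lambda_N$ contains a clock that agrees with $\lambda_0$ on $S_n$. This interior is therefore dense. By Baire's theorem, $\bigcap_N\Lambda_N$ contains a dense $G_\delta$ set.

(b) Use Proposition 4.1(a). If $\hat T<\infty$, apply part (a) to the horizons $\hat T+1/j$, $j\ge1$.

(c) Baire's theorem gives (c₁)⇒(c₂). Part (a) gives (c₂)⇒(c₃), and Proposition 4.1(b) gives (c₃)⇒(c₁). □

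**Corollary 4.1** *Under Assumption 3.1, a generic clock $\lambda$ has the following property. Whenever $\sup_\pi J_\lambda(\pi,T,x)<\infty$ for some $x$, the rates $\lambda q$ satisfy (1.1), with $\rho=0$ and $M=1$, at every horizon $t<T$.*

*Proof* By Theorem 4.1(b), $T\le T_{\rm all}$. So each $t<T$ has a certificate $(V,b)$, and $\lambda Q_aV\le b\sup_F\lambda$. □

*Remark 4.1* In the upper problem, the infinite value in Theorem 4.1(a) can be realized by a single pair of a clock and a stationary policy. Give the stationary policies the complete metric $d(f,f'):=2^{-n}$, where $S_n$ is the first set on which they differ. Step 2 prescribes $f$ only on $S_l\setminus S_n$. The category argument therefore applies to the pairs $(\lambda,f)$.

We next compute $\hat T$ from the embedded chain. In the upper problem, let $v_0:=\sup_F\hat c^+$. For $v>v_0$, let $u_v$ be the increasing limit of the iterates, started from $0$, of
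$$u\mapsto I_{\{\hat c\ge v\}}+I_{F^c\cap\{\hat c<v\}}\max_aP_au.$$
Put
$$\alpha(v):=\sup_{x\in F,\,a}P_au_v(x).$$
This is the largest probability that the embedded chain, started in $F$, reaches cost level $v$ before returning to $F$. For a stationary $f$, let $\alpha_f(v)$ be the same quantity in the model with action sets $\{f(x)\}$. That model inherits Assumption 3.1.

**Theorem 4.2** *Let Assumption 3.1 hold.*

*(a) $\displaystyle T_{\rm all}=\liminf_{v\to\infty}\frac{-\ln\alpha(v)}{\delta v}$. In the upper problem, $T$ is tempered if and only if $\alpha(v)=O(v^ke^{-\delta Tv})$ for some $k$.*

*(b) Under Assumption 4.1, $\displaystyle T_{\rm opt}=\sup_f\liminf_{v\to\infty}\frac{-\ln\alpha_f(v)}{\delta v}$, where $f$ ranges over the stationary policies.*

*Proof* (a) We show that, for $0\le t\le T$ and a constant $C$ depending only on $T$,
$$C^{-1}\sup_{v>v_0}e^{\delta tv}\alpha(v)\le\hat b(t)\le C\Big(1+\sum_{v\in\mathbb N,\,v>v_0}e^{\delta tv}\alpha(v)\Big).\tag{4.8}$$
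If $(V,b)$ is a certificate for $t$, induction along the iterates gives $e^{\delta tv}u_v\le V$. On $F$ we have $P_aV\le b+b/q(x,a)$. This proves the first inequality.

For the second, suppose that the sum is finite. As in the converse criterion of Mertens et al. (1978), we add up hitting probabilities:
$$U:=\sum_{v\in\mathbb N,\,v>v_0}e^{\delta t(v+1)}u_v.$$
Then $U=0$ on $F$ and $P_aU\le U$ on $F^c$. On $F$, $\tilde qU$ is bounded by a constant times the sum in (4.8). By Lemma 3.3(a), $U$ is finite: indeed, $u_v\le I_{\{\hat c\ge v\}}+\max_aP_au_v$, and that lemma applied to $u_v$ bounds $\max_aP_au_v$ on each $S_n$ by a constant times $\alpha(v)$. Taking $v=\lfloor\hat c(x)\rfloor$ shows that $V:=U+e^{\delta T(v_0+1)}$ dominates $e^{\delta t\hat c}$. Thus $V$ yields the required certificate.

The formula for $T_{\rm all}$ follows from (4.8). If $T$ is tempered, take $t=T-1/v$ in the first inequality. For the converse, use the second inequality and $\sum_vv^ke^{-\delta sv}=O(s^{-k-1})$.

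(b) A certificate for the model of $f$ is a certificate in the lower problem. Conversely, if $(V,b)$ is a certificate in the lower problem, then by (4.1) the pair $(MV,M^2b)$ is one for the model of some $f$. Apply (a) to these models. □

*Remark 4.2* Two cases are not settled here. Without Assumption 4.2, we do not decide a tempered horizon $T=\hat T$ with $\hat b(T)=\infty$. Without Assumption 4.1, we prove only the infinite half of the dichotomy for the optimal value.

## 5 Examples

*Example 5.1* (A controlled queue) Let $S=\{0,1,\ldots\}$, $S_n=\{0,\ldots,n-1\}$ and $q(x,a)\equiv1$. The chain moves from $0$ to $1$. From $x\ge1$ it moves up by one with probability $a\in[\theta,\theta']\subset(0,1)$, and otherwise down by one. Suppose that $\theta<1/2$ and that the cost $c(x)\ge0$ depends only on the state. Put $\varrho:=(1-\theta)/\theta$. Assumptions 3.1, 4.1 and 4.2 hold.

In the lower problem, $\hat b(t)$ is comparable to $\sup_xe^{\delta tc(x)}\varrho^{-x}$. For the upper bound, $\varrho^x$ is harmonic on $\{x\ge1\}$ under the action $\theta$. For the lower bound, any certificate has $V(1)\le2b$, and $V$ is superharmonic on $\{x\ge1\}$ under some stationary policy. That policy reaches $x$ from $1$ before $0$ with probability at least $(\varrho-1)\varrho^{-x}$. So $V(x)\le2b\varrho^x/(\varrho-1)$ for $x\ge1$.

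By Theorem 4.1(c), the optimal value at horizon $T$ is finite for every clock if and only if, for some constant $C$,
$$\delta Tc(x)\le x\ln\varrho+C\ln(x+2)\quad\text{for all }x.$$
For necessity, a tempered horizon gives $c(x)=O(x)$, and we then take $s=1/x$. For sufficiency, use $\sup_x(x+2)^C\varrho^{-sx/T}=O(s^{-C})$.

*Example 5.2* (Cash flow) We turn to Example 5.1 of Guo and Zhang (2019). The state space is $\mathbb R$. Jumps occur at a measurable rate $\nu(x,a)\ge0$, bounded on bounded sets of states, and have law $P(\cdot|x)=N(x,\sigma^2)$. The embedded walk is recurrent, so there is no explosion. We write $J_\nu$ for the criterion.

Put $\ell(x):=\frac12\ln(1+x^2)$ and $S_n:=\{\ell<n\}$. Let $\bar\nu$ be a positive continuous function such that
$$\lim_{|x|\to\infty}\frac{\sigma^2\bar\nu(x)}{2x^2\ln|x|}=\gamma\in[0,\infty].$$
For $\kappa>0$, the function $T(\kappa,\cdot)$ in (1.2) decreases continuously from $T(\kappa,0)=\infty$ to $T(\kappa,\infty)=1/\kappa$. It is the explosion time of a Riccati-type equation, as in the theory of moment explosions for affine models (Andersen and Piterbarg 2007; Keller-Ressel 2011). The term $1/\kappa$ reflects the freedom to slow the process down.

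**Theorem 5.1** *(a) Suppose that $\delta c(x,a)\le\kappa\ell(x)+C$ on $K$. Then $\sup_\pi J_\nu(\pi,T,x)<\infty$ for all $x$ in each of two cases: $T\le1/\kappa$, with no growth restriction on $\nu$; or $T<T(\kappa,\gamma)$ and $\nu\le\bar\nu$.*

*(b) Suppose that $\delta c(x,a)\ge\kappa\ell(x)-C$ on $K$. Then, for generic $\nu$ in the closed set $\Lambda':=\{\nu\in\Lambda:\nu\le\bar\nu\}$ of action-independent rates, $J_\nu(\pi,T,x)=\infty$ for all $\pi$, all $x$ and all $T>T(\kappa,\gamma)$.*

*Proof* (a) A Taylor expansion with fourth-order remainder gives, as $|x|\to\infty$ and uniformly for $p$ in bounded sets,
$$Pe^{p\ell}-e^{p\ell}=\frac{\sigma^2}{2x^2}\big[p(p-1)+O(x^{-2})\big]e^{p\ell}.\tag{5.1}$$
Also, $\int|y|P(dy|x)-|x|$ decays faster than any power of $|x|$. So $V:=|x|+e^{\ell/2}\ge e^\ell$ satisfies $PV\le V$ outside a compact set, and $\nu(PV-V)$ is bounded above. Lemma 3.2 settles the case $T\le1/\kappa$.

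Now suppose that $\nu\le2\gamma'\sigma^{-2}x^2\ell(x)$ for large $|x|$, and let $p(\cdot)\ge0$ solve
$$p'=\kappa+\gamma'(p^2-p)^+\tag{5.2}$$
on a compact interval. By (5.1), there is a constant $C'$ such that
$$\nu\,(Pe^{p\ell}-e^{p\ell})\le[\gamma'(p^2-p)^+\ell+C']e^{p\ell}$$
on $K$, for all $p$ in the range of the solution. Hence
$$e^{C't+p(t)\ell}\ \text{ is a }\kappa\ell\text{-supersolution}.\tag{5.3}$$
The case $\gamma=\infty$ is already covered. If $\gamma<\infty$ and $T<T(\kappa,\gamma)$, choose $\gamma'>\gamma$ with $T<T(\kappa,\gamma')$. The solution of (5.2) with $p(0)=0$ explodes at time $T(\kappa,\gamma')$, so Lemma 3.1(a) applies on $[0,T]$.

(b) We may assume $\gamma>0$. Since $\nu$ does not depend on the action, it suffices to treat
$$Z_\nu(T,x):=\mathbb E_x^\nu\exp\Big(\kappa\int_0^T\ell(x_t)dt\Big),$$
which is nondecreasing in $T$. Expanding over the jump times and states and applying Fatou's lemma shows that it is lower semicontinuous in $\nu$.

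Fix $T>T(\kappa,\gamma)$ and $N$. We show that the closed set $\{\nu\in\Lambda':Z_\nu(T,0)\le N\}$ has empty interior. Otherwise it contains every $\nu\in\Lambda'$ that agrees with some $\nu_0\in\Lambda'$ on some $S_{n_0}$. Choose $0<\gamma'<\gamma''<\gamma$ with $T(\kappa,\gamma')<T$. Put $\vartheta:=T(\kappa,\gamma')-1/\kappa$, and fix $t_1\in(\vartheta,T-1/\kappa)$. Let $\nu^*$ equal $\nu_0$ on $S_{n_0}$ and $\min\{\bar\nu,2\gamma''\sigma^{-2}x^2\ell\}$ elsewhere. Define
$$z(t,x):=\mathbb E_x^{\nu^*}\exp\Big(\kappa\int_0^t\ell(x_s)ds+\ell(x_t)\Big).$$
We reach a contradiction by showing that $z(t_1,0)$ is both finite and infinite.

*Finiteness.* For $n\ge n_0$, let $\tau_n$ be the exit time from $S_n$, and put $Y_n:=\kappa\int_0^T\ell(x_{t\wedge\tau_n})dt$. Consider the rate equal to $\nu^*$ on $S_n$ and to $\min\{\bar\nu,1\}$ outside. Under this rate, the process stays at its exit point until time $T$ with conditional probability at least $e^{-T}$. Therefore $\mathbb E_0^{\nu^*}e^{Y_n}\le e^TN$.

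Let $\Delta:=T-t_1-1/\kappa>0$, and let $Y$ be the exponent in $z(t_1,0)$. On the event $\{n\le\max_{t\le t_1}\ell(x_t)<n+1\}$,
$$Y-Y_n\le\kappa(T-\Delta-\tau_n)(n+1)-\kappa(T-\tau_n)n\le\kappa T-\kappa\Delta n.$$
Where the maximum is below $n_0$, $Y$ is bounded. Summing over $n$ gives $z(t_1,0)<\infty$.

*Infiniteness.* For $R\ge1$ and $p\ge1$, let $m_p(x):=|x/R|^p$. We claim that, for $R$ large and all $p\ge1$,
$$\nu^*(Pm_p-m_p)\ge\gamma'p(p-1)\ln|x/R|\;m_p\quad\text{on }\mathbb R,\tag{5.4}$$
where the right side is read as $0$ at $x=0$. With $\xi\sim N(0,\sigma^2)$,
$$Pm_p(x)-m_p(x)=E\big[\tfrac12m_p(x+\xi)+\tfrac12m_p(x-\xi)-m_p(x)\big].$$
The integrand is nonnegative by convexity, which proves (5.4) for $|x|\le R$.

For $0\le y\le\eta<1$, we have $\frac12[(1+y)^{p-2}+(1-y)^{p-2}]\ge1-\eta$. This follows from convexity if $p\notin(2,3)$, and from $(1-y)^{p-2}\ge1-y$ otherwise. For $|x|>R$, Taylor's formula on $\{|\xi|\le\eta R\}$ thus gives
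$$Pm_p(x)-m_p(x)\ge\frac{1-\eta}{2x^2}\,E[\xi^2;|\xi|\le\eta R]\;p(p-1)m_p(x).$$
Since $\gamma''>\gamma'$, taking $\eta$ small and then $R$ large proves (5.4).

Let $p(\cdot)$ solve (5.2) with $p(0)=1$, so that $p(t)\uparrow\infty$ as $t\uparrow\vartheta$. By (5.4) and $\ln|x/R|\le\ell$, the function $\psi(t,\cdot):=m_{p(t)}$ is a $\kappa\ell$-subsolution for $\nu^*$.

Fix $t<\vartheta$. Apply (5.3) with $\gamma''$ and the initial exponent $p(t)+1$. This gives a supersolution $\varphi$ on some interval $[0,s_0]$. The ratio $\psi(t',x)/\varphi(s,x)$ tends to zero as $|x|\to\infty$, uniformly in $t'\le t$ and $s\le s_0$. On compact sets, $\psi(t',\cdot)$ is uniformly bounded and $\varphi^0$ is bounded away from zero. So Lemma 3.1(b) applies on every subinterval of $[0,t]$ of length at most $s_0$. The semigroup property and $m_1\le e^\ell$ yield $z(t,\cdot)\ge m_{p(t)}$.

For $u\ge\vartheta$ and $|x|>R$, let the process wait at $x$ for time $u-t$. Then
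$$z(u,x)\ge e^{-\nu^*(x)u}|x/R|^{p(t)}\to\infty\qquad\text{as }t\uparrow\vartheta.$$
A first jump from $0$ into $\{|x|>R\}$ before time $t_1-\vartheta$ has positive probability. Hence $z(t_1,0)=\infty$, which is the desired contradiction.

By Baire's theorem and monotonicity, a generic $\nu\in\Lambda'$ has $Z_\nu(T,0)=\infty$ for all $T>T(\kappa,\gamma)$. For such $\nu$ and $T$, the first-jump formula gives $\int Z_\nu(T,y)P(dy|0)=\infty$. Starting from any $x$, consider two jumps within time $h>0$, the first of them into $[-1,1]$. By (3.3), $Z_\nu(T+h,x)$ is at least a positive multiple of that integral. This proves (b). □

*Remark 5.1* (a) Hypothesis A₁ of Guo and Zhang (2019) imposes both $\nu\le M(1+x^2)$ and a cost bound with $\kappa=1/T$. As far as finiteness is concerned, either restriction can be removed if the other is kept. Their cost bound suffices for all locally bounded rates. Their rate bound has $\gamma=0$, so it allows every $\kappa$. Once the rates may grow faster than $x^2\ln|x|$, in the sense that $\gamma=\infty$, their constant $\kappa=1/T$ is the largest possible.

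(b) The word "generic" cannot be dropped from Corollary 4.1. Take $\delta c=\kappa\ell$, $\nu=\bar\nu$, $0<\gamma<\infty$ and $1/\kappa<t<T<T(\kappa,\gamma)$. The criterion is finite at $T$. If (1.1) held at $t$, it would hold for every rate $\nu\le L\bar\nu$, with constants $L\rho$ and $L\beta$. For $L$ so large that $T(\kappa,L\gamma)<t$, Lemma 3.2 would then contradict Theorem 5.1(b).
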